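\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Signal to noise in matching markets\\ with any number of applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extra applications help to fill seats, but they make each application less informative. Weinberg and Zou describe this tradeoff by a system of fixed-point equations, and show that it predicts stable matchings up to $o(1)$ when each of $n$ students sends a constant number $K$ of applications. We remove the restriction on $K$. As in their model, lists are uniformly random, signals are independent, capacities are fixed, and there are $\Theta(n)$ universities.

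If the numbers of seats and students differ by a constant fraction, then with high probability the rank distribution of every stable matching is within $O(\log n/\sqrt n)$ of the prediction. The bound is uniform in $K$, up to complete lists, and allows a different signal distribution at every rank. For the original model, with one fixed signal distribution for first choices and one for all others, we also solve nearly balanced markets. The prediction fails precisely when seats and students are equal in number and $K$ exceeds $(\ln n)^2/\kappa$ by a constant factor, for an explicit $\kappa$. In that regime we find the rank distributions of both extremal stable matchings.
\end{abstract}

\section{Introduction}

How many colleges should a student be allowed to apply to? With very few applications, seats stay empty while students go unplaced. With very many, a college can no longer infer that an applicant wants to come. Weinberg and Zou~\cite{WZ16} capture both effects in a random market where each student sends $K$ applications and has synergy with her first choice. Their main theorem says that the expected fractions of students who reach their first, second, \dots, $K$th choice satisfy a system of equations up to $o(1)$. They also show that the system has a single solution.

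Their analysis keeps $K$ fixed while the market grows. It relies on a constant fraction of colleges receiving no applications at all, which stops being true as soon as $K$ grows. So the theorem cannot compare a cap of five applications with no cap. Some restriction is necessary: in a balanced market with complete lists, different stable matchings have very different ranks~\cite{Pit89}, and one solution cannot describe them all.

In this paper we determine when the equations are correct, and what happens when they are not.

\subsection{Overview of Results}
All our results concern $n$ students with uniformly random lists, $\Theta(n)$ universities of a fixed capacity $L$, and independent atomless signals.

Theorem~\ref{thm:main} covers markets where the numbers of seats and students differ by $\Omega(n)$, and also all markets with bounded $K$. With high probability, the equations predict every stable matching with error $O(\log n/\sqrt n)$, which is optimal up to the logarithm. In the first case the constant does not depend on $K$. Every rank may have its own signal distribution, so students may have synergy with universities other than their favorite, an extension left open in~\cite{WZ16}.

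Theorem~\ref{thm:balanced} treats the remaining markets, with imbalance $o(n)$ and $K\to\infty$, for the two fixed signal distributions of~\cite{WZ16}. It gives the limiting rank distribution under both student and university proposals. One spare seat or one extra student makes the equations correct for every $K$. At exact balance they are correct up to a sharp threshold $K\sim(\ln n)^2/\kappa$. Beyond it they are wrong for both algorithms.

Section~\ref{sec:utilities} gives two applications. We find the expected average rank when students slightly outnumber seats, which proves a conjecture of Potukuchi and Singh~\cite{PS24}. We also show that, with fixed Gaussian signals, a positive bonus for synergy and no surplus of seats, the best $K$ stays bounded as the market grows.

\subsection{Related Work}

\paragraph{Short Lists and Fixed Points.} Markets with lists of bounded length are studied in~\cite{IM15,KP09,Arn15,WZ16}, and recently, for fixed average degree, in~\cite{AH26}. Arnosti~\cite{Arn22} builds a general continuum model with Poisson demand, proves that it has a unique stable outcome, and compares it with simulations. The equations below are a symmetric instance of that model. Their form and their uniqueness are therefore not new. Our subject is their accuracy in finite markets with lists of any length.

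\paragraph{Long Lists.} The following works assume unit capacities and uniformly random preferences on both sides. Complete lists are analyzed in~\cite{Pit89} for balanced markets and in~\cite{AKL17,Pit17} for unbalanced ones. Kanoria, Min and Qian~\cite{KMQ20} show that the student-optimal matching has average rank about $\sqrt K$ when $1\ll K\ll\log^2n$ and the imbalance is $O(n^{1-\epsilon})$, and that the short side has a large advantage when $K\gg\log^2n$. They describe a geometric law for ranks as a heuristic. Potukuchi and Singh~\cite{PS24} find the sharp threshold for a stable matching to be perfect, which is $\ln^2n$ at balance; see also~\cite{Pit24}. They also prove a lower bound on the expected rank of the long side. Theorem~\ref{thm:balanced} proves the geometric law for all growing $K$ and all imbalances $o(n)$, with capacities and signals, and for both extremal matchings.

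\paragraph{Techniques.} We count stable matchings by an integral, in the tradition of Knuth~\cite{Knu76} and Pittel~\cite{Pit89}, and describe them by cutoffs as in~\cite{AL16}. Our main step is to bound the integrand by the likelihood of a market with independent universities. We then cover the possible likelihoods one scale at a time, a device from statistics~\cite{LeC73}. Near balance we also use coupon collecting~\cite{Wil72}, and the idea of finding an agent's stable partners by having that agent refuse proposals~\cite{KMP90,IM15,CT22}.

\section{Model and Preliminaries}

\subsection{The Model}

\textbf{Students and Universities.} There are $n$ students and $m$ universities, each with $L$ seats. We write $\rho=n/m$, and $k=mL-n$ for the surplus of seats.

\textbf{Applications.} Each student independently draws a uniformly random ordered list of $K\le m$ distinct universities and applies to them. The \emph{rank} of an application is its position on her list.

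\textbf{Signals.} An application of rank $i$ carries an independent signal from an atomless distribution $D_i$ on $\mathbb R$. Universities prefer higher signals, and prefer any applicant to an empty seat. The \emph{two-signal model} of~\cite{WZ16} has $D_1=D$ and $D_i=D'$ for $i\ge2$.

\textbf{Scores.} We turn signals into \emph{scores} by a decreasing bijection $\mathbb R\to(0,1)$, so lower scores are better. The score at rank $i$ has a continuous distribution function $G_i$. In the two-signal model we write $G=G_1$ and $G'=G_2$.

\textbf{Goal.} For a matching $\mu$ and $1\le i\le K+1$, let $Y_i(\mu)$ count the students who get none of their top $i-1$ choices. Thus $n-Y_2$ students get their first choice and $Y_{K+1}$ are unmatched. We want to predict the \emph{profile} $Y(\mu)/n$.

Throughout, $L$ and $\beta\in(0,1)$ are fixed, $\beta\le\rho\le1/\beta$, and $n$ is sufficiently large. Positive constants $C,c$ depend only on $L$ and $\beta$, and may change from line to line.

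\subsection{Stable Matching Preliminaries}

\textbf{Cutoffs.} In a matching, the cutoff $c_u$ of a full university $u$ is the largest score it admits. If $u$ has an empty seat, $c_u=1$. The matching is \emph{stable} if every application that a student prefers to her assignment has a score above the cutoff of its university.

\textbf{Extremal Matchings.} Deferred acceptance returns the student-optimal stable matching $\mu_S$ when students propose, and the university-optimal one $\mu_U$ when universities propose, whatever the order of proposals~\cite{GS62}. The latter is the worst stable matching for every student, so $Y_i(\mu_S)\le Y_i(\mu)\le Y_i(\mu_U)$ for every stable $\mu$. All stable matchings match the same students~\cite{Rot84}.

\textbf{Sampling Without Replacement.} Let $X_1,\dots,X_r$ be drawn uniformly without replacement from a finite multiset of reals, and let $g_1,\dots,g_r$ be nonnegative and nonincreasing. By negative association~\cite{JP83},
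\begin{equation}\label{eq:NA}
\E\prod_jg_j(X_j)\le\prod_j\E g_j(X_j).
\end{equation}

\section{Solving the model}\label{sec:solve}

We first recall the thought experiment of~\cite{WZ16}, in its Poisson limit. Send $x_in$ proposals of rank $i$ to random universities, and let each university keep its best $L$. A proposal survives if fewer than $L$ better ones arrive at the same place. This suggests the notation
\[
V(t)=\Pr[\Poi(t)<L],\qquad w(t)=\E(L-\Poi(t))^+=\int_t^\infty V .
\]

\begin{definition}
For $x\in[0,\infty)^{K+1}$ and $i\le K$, let
\[
\Lambda_x=\rho\sum_{j=1}^Kx_jG_j,\qquad p_i(x)=\int_0^1V(\Lambda_x)\,dG_i,\qquad f_i(x)=x_i\,p_i(x).
\]
\end{definition}

Here $nf_i(x)$ is the predicted number of accepted proposals of rank $i$. Rejected students move to their next choice, which gives the equations
\begin{equation}\label{eq:main}
y_1=1,\qquad y_{i+1}=y_i-f_i(y)\quad(1\le i\le K).
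\end{equation}
They have a unique solution $y\in[0,1]^{K+1}$ (Section~\ref{sec:unique}).

\begin{theorem}\label{thm:main}
Fix $L$ and $\beta\in(0,1)$. Suppose that $\beta\le\rho\le1/\beta$, and that $|k|\ge\beta n$ or $K\le1/\beta$. For $n\ge n_0(L,\beta)$ and any atomless $D_1,\dots,D_K$, with probability at least $1-1/n$, every stable matching $\mu$ satisfies
\[
\max_{1\le i\le K+1}\Big|\frac{Y_i(\mu)}n-y_i\Big|\le C(L,\beta)\,\frac{\ln n}{\sqrt n}.
\]
\end{theorem}

The error cannot be $o(n^{-1/2})$. For $K=L=1$ and $m=n$, the variable $Y_2$ is the number of empty bins when $n$ balls fall into $n$ bins, and it has fluctuations of order $\sqrt n$.

The proof, in Appendix~\ref{app:main}, does not run deferred acceptance. The cutoffs of a matching determine a vector $z$, which describes how far down her list a fresh student would have to go. We show that the expected number of stable matchings with a given outcome is at most $n^{O(1)}$ times the likelihood of that outcome in the thought experiment with $x=z$. Universities are independent in that experiment. Outcomes for which $z$ is far from solving~\eqref{eq:main} are therefore so unlikely that we can exclude them for all stable matchings at once.

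\subsection{The Solution is Unique and Robust}\label{sec:unique}

A solution exists by Brouwer's theorem. A change of variables gives
\begin{equation}\label{eq:total}
\rho\sum_{i\le K}f_i(x)=L-w(\Lambda_x(1)),\qquad\text{and hence}\qquad m\,w(\Lambda_y(1))-ny_{K+1}=k .
\end{equation}
The second identity says that empty seats minus unmatched students equals $k$. We need approximate solutions to be close to $y$, with constants that do not grow with $K$. Write $\TV(\phi)=\sum_i|\phi_{i+1}-\phi_i|$.

\begin{lemma}\label{lem:robust}
Let $y$ solve~\eqref{eq:main}. Let $z\in[0,1]^{K+1}$ have $z_1=1$, and put $\eta=\sum_{i\le K}|z_{i+1}-z_i+f_i(z)|$.
\begin{enumerate}
\item[(a)] If $\eta=0$, then $z=y$.
\item[(b)] Under the assumptions of Theorem~\ref{thm:main}, $\max_i|z_i-y_i|\le C\eta$.
\item[(c)] If $k\le-\beta n$ and $\eta\le\beta^2/2$, then $z$ is positive and $\TV(\ln(z/y))\le C\eta$.
\end{enumerate}
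\end{lemma}

The proof is in Appendix~\ref{app:robust}.

\subsection{Nearly Balanced Markets}\label{sec:balanced}

Now consider the two-signal model. If each university receives on average $\lambda$ proposals of rank at least two, the acceptance probabilities of first and later proposals are
\[
\alpha(\lambda)=\int V(\rho G+\lambda G')\,dG,\qquad \pi(\lambda)=\int V(\rho G+\lambda G')\,dG'.
\]
As in~\eqref{eq:total},
\begin{equation}\label{eq:two}
\rho\alpha(\lambda)+\lambda\pi(\lambda)=L-w(\rho+\lambda).
\end{equation}
Let $h$ be the probability that a signal from $D$ exceeds the essential supremum of $D'$, and define
\[
\kappa=w(Lh)\in(0,L].
\]
This is the mean number of seats per university that later applications can compete for. If $D=D'$, or if $D'$ is Gaussian, then $\kappa=L$. When $\lambda\to\infty$ and $\rho\to L$, dominated convergence gives $\alpha(\lambda)\to\int_0^hV(Lt)\,dt$. With~\eqref{eq:two}, this yields
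\begin{equation}\label{eq:limits}
1-\alpha(\lambda)\to\kappa/L,\qquad\lambda\pi(\lambda)\to\kappa .
\end{equation}

\begin{definition}
A sequence of profiles $x$ \emph{has rate} $p=p(n)$ if $\max_{2\le i\le K+1}|x_i-\frac\kappa Le^{-pi}|\to0$. For random profiles the convergence is in probability.
\end{definition}

Multiplying $p$ by $1+o(1)$ does not affect this property.

\begin{theorem}\label{thm:balanced}
Fix $L$ and atomless $D,D'$. Consider two-signal markets with $k=o(n)$ and $K\to\infty$, $K\le m$. Put
\[
T=\min\Big\{\sqrt{\kappa K},\ \ln\frac n{1+|k|}\Big\}.
\]
Then the two extremal profiles and the solution of~\eqref{eq:main} have the following rates.
\[
\begin{array}{c|ccc}
 & Y(\mu_S)/n & Y(\mu_U)/n & y\\ \hline
k>0 & \kappa/T & \kappa/T & \kappa/T\\
k=0 & \kappa/T & T/K & \sqrt{\kappa/K}\\
k<0 & T/K & T/K & T/K
\end{array}
\]
\end{theorem}

We prove this in Appendix~\ref{app:balanced}. Together, the two theorems give the exact range of validity of the equations.

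\begin{corollary}\label{cor:iff}
Fix $L$ and atomless $D,D'$, and take any sequence of two-signal markets with $m=\Theta(n)$ and $1\le K\le m$. Then $\max_{\mu\text{ stable}}\max_i|Y_i(\mu)/n-y_i|\to0$ in probability, unless there is an $\epsilon>0$ and a subsequence on which
\[
k=0\qquad\text{and}\qquad\kappa K\ge(1+\epsilon)\ln^2n .
\]
On such a subsequence, with probability $1-o(1)$, the error is $\Omega(1)$ for both $\mu_S$ and $\mu_U$.
\end{corollary}

\begin{proof}
By passing to subsequences, we may assume that Theorem~\ref{thm:main} or one row of Theorem~\ref{thm:balanced} applies. Every stable profile lies between the extremal ones, so only the middle row needs attention. There, consecutive rates have ratio $\sqrt{\kappa K}/T$. This tends to $1$ if $\kappa K\le(1+o(1))\ln^2n$. If $\kappa K\ge(1+\epsilon)\ln^2n$, it is at least $\sqrt{1+\epsilon}$. Two consecutive curves then differ by $\Omega(1)$ at $i=\lceil1/p\rceil$, where $p$ is the larger of their rates. This index lies in $[2,K]$, because $p\to0$ and $pK\to\infty$.
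\end{proof}

\section{Utilities of matchings}\label{sec:utilities}

\subsection{Example: Students slightly outnumber seats}

Give unmatched students rank $K+1$, so that the average rank is $\frac1n\sum_{i\le K+1}Y_i$.

\begin{corollary}\label{cor:rank}
In the setting of Theorem~\ref{thm:balanced} with $k<0$, the expected average rank in each of $\mu_S$ and $\mu_U$ is $(1+o(1))\,\kappa K/(LT)$.
\end{corollary}

The proof needs a tail bound and appears at the end of Appendix~\ref{app:balanced}. For $L=1$ and $D=D'$, the formula becomes
\[
(1+o(1))\max\Big\{\sqrt K,\ \frac K{\ln(n/|k|)}\Big\}.
\]
Potukuchi and Singh~\cite[Theorem 3]{PS24} proved the second term as a lower bound for $\mu_S$, and conjectured that it is tight when $|k|/n\gg e^{-\sqrt K}$. The formula confirms this.

\subsection{Example: Gaussian signals}

Suppose that each match is worth $1$, and that a first-choice match earns an additional bonus $r>0$. We can now compare all values of $K$ in the same market.

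\begin{corollary}
Fix $L$, $\rho\ge L$, $r>0$ and $\delta\ge0$, and let $D=\mathcal N(\delta,1)$ and $D'=\mathcal N(0,1)$. Then the values of $K\in\{1,\dots,m\}$ that maximize the expected total utility of $\mu_U$ stay bounded as $n\to\infty$.
\end{corollary}

\begin{proof}
Put $\lambda_K=\rho\sum_{i=2}^Ky_i$. For fixed $K$, Theorem~\ref{thm:main} shows that the expected utility per student tends to
\[
\big(L-w(\rho+\lambda_K)\big)/\rho+r\,\alpha(\lambda_K).
\]
We have $\lambda_K\to\infty$ as $K\to\infty$. Otherwise, along a subsequence, $y_{K+1}\to0$ while $w(\rho+\lambda_K)$ stays bounded below, contradicting~\eqref{eq:total} with $k\le0$. Stochastic dominance gives $\alpha\ge\pi$, so $\alpha(\lambda)=\Omega(1/\lambda)$ by~\eqref{eq:two}. Since $w$ decays exponentially, some fixed $K$ has limiting utility strictly above $L/\rho$.

If instead $K\to\infty$ with $n$, the fraction of first-choice matches tends to zero. For $\rho>L$ this follows from Theorem~\ref{thm:main} and $\alpha(\lambda_K)\to0$. For $\rho=L$ it follows from Theorem~\ref{thm:balanced} and $\kappa=L$. The expected utility per student is then at most $L/\rho+o(1)$, so such a sequence is not optimal.
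\end{proof}

\section{Discussion and Future Work}

The equations of~\cite{WZ16} remain accurate long after every university has begun to receive applications. In the two-signal model, only exact balance together with long lists defeats them. Several questions remain. Our theorems concern profiles, and do not bound the number of students with several stable partners. Theorem~\ref{thm:balanced} has no explicit error rate and is limited to two signal distributions. It would also be useful to allow correlation among the signals of one student, as a common measure of quality would require.

\appendix

\section{Omitted Proof of Lemma~\ref{lem:robust}}\label{app:robust}

The argument is a quantitative version of the rural hospital proof of uniqueness~\cite{Arn22}. It uses the principle that a monotone map which creates no mass does not expand $\ell^1$ distances~\cite{CT80}.

The function $R_i(x)=x_i(1-p_i(x))$ is nondecreasing in every coordinate. Put $e_i=z_{i+1}-R_i(z)$. Let $\bar x$ and $\underline x$ be the coordinatewise maximum and minimum of $z$ and $y$, and let $d=\bar x-\underline x$. By monotonicity,
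\[
s_i:=R_i(\bar x)-R_i(\underline x)+|e_i|-d_{i+1}\ge0 .
\]
Summing over $i\le K$, and using~\eqref{eq:total} and $d_1=0$, gives
\begin{equation}\label{eq:flux}
\sum_{i\le K}s_i+d_{K+1}+\frac1\rho\int_{\Lambda_{\underline x}(1)}^{\Lambda_{\bar x}(1)}V=\eta .
\end{equation}
All three terms are nonnegative, and the interval of integration has length $\rho\sum_{i\le K}d_i$. As $V>0$, this proves (a).

If $K\le1/\beta$, then $\Lambda_y(1)\le\rho K\le C$. If $k\ge\beta n$, then $w(\Lambda_y(1))\ge\beta^2$ by~\eqref{eq:total}, so again $\Lambda_y(1)\le C$. In both cases the integral in~\eqref{eq:flux} is at least $V(C+1)\min\{1,\rho\sum_{i\le K}d_i\}$. Since $d_i\le1$, (b) follows.

Finally, let $k\le-\beta n$. By~\eqref{eq:total}, $y_i\ge y_{K+1}\ge\beta$ for all $i$. Put $g_i=p_i(\underline x)-p_i(\bar x)\ge|p_i(z)-p_i(y)|$. Then
\[
d_{i+1}+s_i\ge R_i(\bar x)-R_i(\underline x)=d_i(1-p_i(\bar x))+\underline x_ig_i\ge d_i\frac{y_{i+1}}{y_i}+\underline x_ig_i .
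\]
Divide by $y_{i+1}\in[\beta,1]$, sum from $i=j$ to $K$, and apply~\eqref{eq:flux}:
\[
d_j+\sum_{i=j}^K\underline x_ig_i\le\eta/\beta .
\]
This completes (b). If $\eta\le\beta^2/2$, it also gives $z_i\ge\underline x_i\ge\beta/2$ and $\sum_ig_i\le2\eta/\beta^2$. The ratios $z_{i+1}/z_i=1-p_i(z)+e_i/z_i$ and $y_{i+1}/y_i=1-p_i(y)$ are both at least $\beta/2$. Their logarithms therefore differ by at most $C(g_i+|e_i|)$, and summing proves (c). \qed

\section{Omitted Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Counting Stable Matchings}

A \emph{record} $\omega$ gives each university a set of at most $L$ pairs (rank, score), and also specifies an integer $N_{K+1}\ge0$. For $i\le K$, let $N_i$ be the total number of pairs of rank $i$. The record is \emph{complete} if $\sum_{i=1}^{K+1}N_i=n$. A matching has a complete record, formed by its admitted applications and its number of unmatched students.

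Every record has cutoffs $c_u$, defined as for matchings. From them we define
\[
P_i=\frac1m\sum_uG_i(c_u)\ \ (i\le K),\qquad P_{K+1}=1,\qquad z_i^\circ=\prod_{j<i}(1-P_j),\qquad z_i=\max\{z_i^\circ,n^{-3}\}.
\]
By telescoping,
\begin{equation}\label{eq:telescope}
\sum_{i=j}^{K+1}z_i^\circ P_i=z_j^\circ,\qquad\text{so}\qquad\sum_{i=1}^{K+1}z_iP_i\le1+\frac1n .
\end{equation}

For $\theta\in(0,\infty)^{K+1}$, let $Q_\theta$ be the following law on records. Each university independently receives a Poisson process of pairs, with intensity $\rho\theta_i\,dG_i$ at rank $i$, and keeps the $L$ lowest scores (or all, if there are fewer). Independently, $N_{K+1}\sim\Poi(n\theta_{K+1})$.

Let $\nu$ be the product measure that gives weight $n^N/N!$ to $N_{K+1}=N$, and weight $\frac1{l!}\prod_{j\le l}\rho\,dG_{i_j}(t_j)$ to a university's tuple of pairs $(i_1,t_1),\dots,(i_l,t_l)$, whose order is then forgotten. A university keeps a given set exactly when that set arrives and nothing else arrives below its cutoff. Since $\sum_u\Lambda_\theta(c_u)=n\sum_{i\le K}\theta_iP_i$, the density of $Q_\theta$ with respect to $\nu$ is
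\begin{equation}\label{eq:density}
q_\theta(\omega)=\exp\sum_{i=1}^{K+1}\big(N_i\ln\theta_i-n\theta_iP_i\big).
\end{equation}

\begin{lemma}\label{lem:count}
For every measurable set $B$ of complete records,
\[
\Pr[\text{some stable matching has its record in }B]\le n^{8L+1}\int_Bq_{z(\omega)}(\omega)\,d\nu(\omega).
\]
\end{lemma}

\begin{proof}
We bound the expected number of such matchings. Fix an assignment of students, together with the ranks and scores of the matched applications. This fixes all cutoffs. Stability is now a separate condition on each student's applications, and students are independent.

By~\eqref{eq:NA}, an unmatched student misses all her cutoffs with probability at most $z^\circ_{K+1}$. A student has $u$ at rank $i$, with score in $dt$, with probability $dG_i(t)/m$. Given this, her earlier choices are sampled without replacement from the other universities. By~\eqref{eq:NA}, she misses their cutoffs with probability at most
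\[
\prod_{j<i}\Big(1-P_j+\frac{G_j(c_u)-P_j}{m-1}\Big)\le z_i^\circ\exp\Big(\frac1{m-1}\sum_{j<i}G_j(c_u)\Big),
\]
where we used $G_j(c_u)-P_j\le G_j(c_u)(1-P_j)$.

The exponential factor is at most $e$, because $i\le m$. Let $i^*\le K$ be the largest index with $z^\circ_{i^*}\ge n^{-4}$. For $i>i^*$, the whole bound is at most $en^{-4}\le z_i$. For the students matched at ranks $i\le i^*$, the exponents add up to at most
\[
\frac L{m-1}\sum_u\sum_{j<i^*}G_j(c_u)\le2L\sum_{j<i^*}P_j\le2L\ln\frac1{z^\circ_{i^*}}\le8L\ln n .
\]
So, apart from the factors $dG_i/m$, the product over all students is at most $n^{8L}\prod_iz_i^{N_i}$. By~\eqref{eq:telescope} and~\eqref{eq:density}, this is at most $n^{8L}e^{n+1}q_z(\omega)$.

There are $n!/(N_{K+1}!\prod_ul_u!)$ assignments in which each $u$ has $l_u$ students. This number and the factors $dG_i/m$ combine to $n!\,n^{-n}\,d\nu$. Finally, $n!\,n^{-n}e^{n+1}\le n$ for large $n$.
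\end{proof}

\subsection{Concentration and Rounding}

We measure how badly a record fits $\theta$ by
\[
\Delta(\omega,\theta)=\sum_{i\le K}|\theta_iP_i-f_i(\theta)|+\max_j\Big|\sum_{i=j}^{K+1}\Big(\frac{N_i}n-\theta_iP_i\Big)\Big| .
\]
We have $|z_{i+1}-z_i(1-P_i)|\le n^{-3}$, and for the record of a matching $Y_j=\sum_{i\ge j}N_i$. Hence, with $\eta$ as in Lemma~\ref{lem:robust} and by~\eqref{eq:telescope},
\begin{equation}\label{eq:fit}
\eta\le\Delta(\omega,z)+O(n^{-2}),\qquad\max_j|Y_j/n-z_j|\le\Delta(\omega,z)+O(n^{-2}).
\end{equation}

\begin{lemma}\label{lem:conc}
(a) For all $\theta$ and $0<t\le1$,
\[
Q_\theta\Big[\Delta(\omega,\theta)\ge t\ \text{ and }\sum_i\theta_iP_i\le6\Big]\le Cne^{-cnt^2}.
\]
(b) If $|\ln(\theta_i/z_i)|\le\epsilon\le1$ for all $i$, where $z=z(\omega)$, then $\sum_i\theta_iP_i\le6$ and $|\Delta(\omega,\theta)-\Delta(\omega,z)|\le C\epsilon$.
\end{lemma}

\begin{proof}
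(a) Let $F(x)$ be the fraction of universities with $c_u\ge x$. It is an average of $m$ independent indicators with mean $V(\Lambda_\theta(x))$, and $P_i=\int F\,dG_i$. So the first term of $\Delta$ is at most
\[
W=\frac1\rho\int|F-V(\Lambda_\theta)|\,d\Lambda_\theta,\qquad\text{and}\qquad\E W\le\frac1\rho\int_0^\infty\sqrt{V/m}\le\frac C{\sqrt n}.
\]
Put $\zeta_u=\Lambda_\theta(c_u)$, so that $\Pr[\zeta_u>s]\le V(s)$. Resampling university $u$ changes $nW$ by at most $|\zeta_u-\zeta_u'|$, where $\zeta_u'$ is an independent copy. Reveal the universities one at a time. By Jensen's inequality and symmetry, each increment of the Doob martingale of $nW$ has conditional moment generating function at most
\[
\E\cosh(\tau|\zeta_u-\zeta_u'|)\le e^{C\tau^2}\qquad(|\tau|\le1/2).
\]
Markov's inequality now gives $Q_\theta[W\ge t/2]\le Ce^{-cnt^2}$.

For the second term, multiply the coordinates $i\ge j$ of $\theta$ by $e^\tau$. The new density~\eqref{eq:density} also integrates to one, so
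\begin{equation}\label{eq:tilt}
\E_{Q_\theta}\exp\Big(\tau\sum_{i\ge j}N_i-(e^\tau-1)\,n\sum_{i\ge j}\theta_iP_i\Big)=1 .
\end{equation}
If $\sum_i\theta_iP_i\le6$ and $|\tau|\le1$, the exponent is at least $\tau\sum_{i\ge j}(N_i-n\theta_iP_i)-6n\tau^2$. Take $\tau=\pm t/24$ and a union bound over $j$. The probability that $\sum_i\theta_iP_i\le6$ and the second term is at least $t/2$ is then at most $2(K+1)e^{-nt^2/96}$.

(b) We have $|\theta_i-z_i|\le2\epsilon\min\{\theta_i,z_i\}$. By~\eqref{eq:telescope}, $\sum_i|\theta_i-z_i|P_i\le4\epsilon$ and $\sum_i\theta_iP_i\le6$. It remains to note that, by~\eqref{eq:total} and $\int_0^\infty V=L$,
\[
\sum_i|f_i(\theta)-f_i(z)|\le2\epsilon\sum_if_i(\theta)+\frac1\rho\int_0^\infty\big(V(e^{-\epsilon}s)-V(e^\epsilon s)\big)\,ds\le C\epsilon .\qedhere
\]
\end{proof}

The parameter $z$ in Lemma~\ref{lem:count} depends on the record, so we must round it to a small set of fixed parameters. Unbiased rounding costs only a second-order term in the likelihood. A \emph{jump} of a sequence $\phi$ is an index $i$ with $\phi_{i+1}\ne\phi_i$.

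\begin{lemma}\label{lem:round}
Let $\omega$ be a record and $0<\epsilon\le1$. Write $z_i=x_ie^{\phi_i}$, with $x$ positive and $\phi_1=0$. Then there is $\psi\in(\epsilon\mathbb Z)^{K+1}$ with $\psi_1=0$ and $\max_i|\psi_i-\phi_i|\le\epsilon$ such that:
\begin{enumerate}
\item[(a)] $\psi$ jumps only where $\phi$ does, and has at most $\TV(\phi)/\epsilon+2$ jumps;
\item[(b)] $\theta_i=x_ie^{\psi_i}$ satisfies $q_z(\omega)\le e^{2n\epsilon^2}q_\theta(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi=\phi^+-\phi^-$, where $\phi^+$ and $\phi^-$ accumulate the upward and downward steps of $\phi$. For a single uniform $\xi\in[0,1)$, set
\[
\psi_i=\epsilon\lfloor\phi_i^+/\epsilon+\xi\rfloor-\epsilon\lfloor\phi_i^-/\epsilon+\xi\rfloor .
\]
Both rounding errors lie in $(\epsilon(\xi-1),\epsilon\xi]$, so $|\psi_i-\phi_i|\le\epsilon$. Both rounded sequences are monotone, which gives (a) for every $\xi$. Also $\E\psi_i=\phi_i$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we get from~\eqref{eq:density} and~\eqref{eq:telescope} that
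\[
\E\ln\frac{q_z(\omega)}{q_\theta(\omega)}=n\sum_iz_iP_i\,\E\big(e^{\psi_i-\phi_i}-1\big)\le2n\epsilon^2 .
\]
So some value of $\xi$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose a small constant $\gamma$ first and a large constant $C_1\ge1/\gamma$ afterwards. Put $\delta_0=C_1\ln n/\sqrt n$. By~\eqref{eq:fit} and Lemma~\ref{lem:robust}(b), it suffices to show that, with probability at least $1-1/n$, every stable matching has $\Delta(\omega,z)<\delta_0$.

For each $\delta=2^j\delta_0\le1$ with $j\ge0$, let $B_\delta$ be the set of complete records with $\delta\le\Delta(\omega,z)<2\delta$. For the largest $\delta$ we drop the upper limit. Fix $\delta$ and put $\epsilon=\gamma\delta$. We apply Lemma~\ref{lem:round} to each $\omega\in B_\delta$ as follows.
\begin{enumerate}
\item If $K\le1/\beta$, take $x=(1,\dots,1)$. There are at most $K$ jumps.
\item If $k\ge\beta n$, take the same $x$. At least $\beta n/L$ universities have an empty seat, so $P_i\ge\beta^2/L$ for all $i$. Hence $z_i=n^{-3}$ for $i\ge C\ln n$, and there are at most $C\ln n$ jumps.
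\item If $k\le-\beta n$ and $\delta>\beta^2/6$, again take the same $x$. As $z$ is monotone, $\TV(\phi)\le3\ln n$, and there are at most $(C/\gamma)\ln n$ jumps.
\item If $k\le-\beta n$ and $\delta\le\beta^2/6$, take $x=y$. By~\eqref{eq:fit}, $\eta\le3\delta\le\beta^2/2$. Lemma~\ref{lem:robust}(c) gives $\TV(\phi)\le C\delta$, and there are at most $C/\gamma$ jumps.
\end{enumerate}
In every case $x$ does not depend on $\omega$, and $\psi$ has at most $(C/\gamma)\ln n$ jumps. Its entries are multiples of $\epsilon\ge n^{-1/2}$ of size $O(\ln n)$, and $K=O(n)$. So all the resulting $\theta$ lie in a fixed set of size at most $\exp((C/\gamma)\ln^2n)$.

If $\gamma$ is small, Lemma~\ref{lem:conc}(b) shows that the $\theta$ chosen for $\omega$ has $\Delta(\omega,\theta)\ge\delta/2$ and $\sum_i\theta_iP_i\le6$. Summing Lemma~\ref{lem:conc}(a) over the possible $\theta$ gives
\[
\int_{B_\delta}q_z\,d\nu\le Cn\exp\big((C/\gamma)\ln^2n+2\gamma^2n\delta^2-cn\delta^2\big).
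\]
Choose $\gamma$ so that also $2\gamma^2\le c/2$. Then choose $C_1$ so that the right side is at most $e^{-\ln^2n}$ for every $\delta\ge\delta_0$. There are $O(\ln n)$ values of $\delta$, so Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Omitted Proofs for Nearly Balanced Markets}\label{app:balanced}

Throughout this appendix we assume the hypotheses of Theorem~\ref{thm:balanced}. In particular $\rho\to L$ and $P_2=\dots=P_K$. Let $N_0$ be the number of empty seats in a record, so that $N_0-N_{K+1}=k$ for complete records. We write $\asymp$ for equality up to constant factors.

\subsection{What All Stable Matchings Have in Common}

\begin{lemma}\label{lem:good}
With probability at least $1-1/n$, the record of every stable matching satisfies:
\begin{enumerate}
\item[(a)] $\Delta(\omega,z)\le\ln n/\sqrt n$;
\item[(b)] $N_{K+1}+\ln^2n\asymp nz_{K+1}+\ln^2n$ and $N_0+\ln^2n\asymp m\,w(\Lambda_z(1))+\ln^2n$;
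\item[(c)] $Y_i\le2nz_i+2\ln^2n$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Round $P_1$ and $P_2$ to multiples of $n^{-7}$, and compute $\theta$ from the rounded values by the formula for $z$. There are $O(n^{14})$ possible $\theta$. We have $|\theta_i-z_i|\le Kn^{-7}$, and so $|\ln(\theta_i/z_i)|=O(n^{-3})$. Thus $q_z\le2q_\theta$ on complete records. Replacing $z$ by $\theta$ changes $\Delta$ by $O(n^{-3})$, and changes the right sides in (b) by $o(1)$.

By Lemma~\ref{lem:count}, it is enough to show that the records which round to a given $\theta$ and violate one of the claims have $Q_\theta$-probability $e^{-\Omega(\ln^2n)}$. For (a), this is Lemma~\ref{lem:conc}. For (b), $N_{K+1}$ is Poisson with mean $n\theta_{K+1}$, and $N_0$ is a sum of independent variables in $[0,L]$ with total mean $m\,w(\Lambda_\theta(1))$. By Chernoff bounds, each of these variables $X$ lies between $\frac12\E X-\frac12\ln^2n$ and $2\E X+\ln^2n$ with the required probability. For (c), use~\eqref{eq:tilt} with $\tau=1$, together with
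\[
(e-1)\,n\sum_{j\ge i}\theta_jP_j\le2nz_i+1,
\]
which follows from~\eqref{eq:telescope}.
\end{proof}

Call a complete record \emph{good} if it satisfies (a)--(c). Define
\[
a=\kappa/P_2,\qquad b=KP_2,\qquad\ell=\ln\frac n{1+|k|}.
\]
Note that $ab=\kappa K$, that $\ell\le\ln n$, and that $\ell\to\infty$.

\begin{lemma}\label{lem:shape}
Uniformly over matchings with good records, $P_2\to0$, $1-P_1\to\kappa/L$, and the profile has rate $P_2$. Moreover,
\[
\min\{a,\ln n\}\sim T\quad\text{if }k\ge0,\qquad\qquad\min\{b,\ln n\}\sim T\quad\text{if }k\le0 .
\]
The solution $y$ has the rates stated in Theorem~\ref{thm:balanced}.
\end{lemma}

\begin{proof}
Take any sequence of good records, and put $\lambda=\rho\sum_{i=2}^Kz_i$. Then $\Lambda_z=\rho G+\lambda G'$, and (a) gives
\[
P_1=\alpha(\lambda)+o(1),\qquad\lambda P_2=\lambda\pi(\lambda)+o(1).
\]
Since $\alpha(\lambda)\le\alpha(0)\to1-w(L)/L$, the number $\lambda\ge\rho z_2$ is bounded away from zero. Suppose it were bounded above along a subsequence. Then $P_2$ would be bounded below, so $z_{K+1}\to0$. By (b), $N_{K+1}=o(n)$ and $N_0=\Omega(n)$, contradicting $k=o(n)$.

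Hence $\lambda\to\infty$, and~\eqref{eq:limits} gives $1-P_1\to\kappa/L$ and $a\sim\lambda$. In particular $P_2\to0$. As $z_i^\circ=(1-P_1)(1-P_2)^{i-2}$ for $i\ge2$, \eqref{eq:fit} shows that the profile has rate $P_2$.

Next, $w(\rho+\lambda)=e^{-(1+o(1))a}$ and $z^\circ_{K+1}\asymp e^{-(1+o(1))b}$. The first estimate gives $N_0=o(n)$, so $N_{K+1}=o(n)$ and $b\to\infty$. Now (b) becomes
\[
N_0+\ln^2n=ne^{-(1+o(1))\min\{a,\ln n\}},\qquad N_{K+1}+\ln^2n=ne^{-(1+o(1))\min\{b,\ln n\}}.
\]
If $k\ge0$, the identity $N_0=N_{K+1}+k$ therefore gives
\[
\min\{a,\ln n\}\sim\min\{b,\ell\}.
\]
Since $ab=\kappa K$, there are two cases. If $a\ge\sqrt{\kappa K}\ge b$, the left side is at least $T$ and the right side is at most $T$. If $a\le\sqrt{\kappa K}\le b$, the left side is at most $\sqrt{\kappa K}$ and the right side lies in $[T,\ell]$. In both cases the two sides are asymptotic to $T$. For $k\le0$, exchange the roles of $a$ and $b$.

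For $y$, repeat the argument with $p_i(y)$ in place of $P_i$, and with $m\,w(\Lambda_y(1))$ and $ny_{K+1}$ in place of $N_0$ and $N_{K+1}$. Their difference is $k$ by~\eqref{eq:total}, and the terms $\ln^2n$ are now absent. We get $a\sim\min\{b,\ell\}$ for $k>0$, and hence $a\sim T$. Likewise $b\sim T$ for $k<0$. For $k=0$ we get $a\sim b\sim\sqrt{\kappa K}$.
\end{proof}

\subsection{The Extremal Matchings}

Lemma~\ref{lem:shape} determines $P_2$ unless $T$ is close to $\ln n$. For that case we need two coupon-collecting bounds.

\begin{lemma}\label{lem:seats}
If $k\ge0$ and $\mu=\mu_S$, or if $k>0$ and $\mu=\mu_U$, then $\E P_2(\mu)\ge(\kappa-o(1))/\ln n$.
\end{lemma}

\begin{proof}
Fix a university $u$ and run student-proposing deferred acceptance. If $\mu=\mu_U$, first remove one seat from $u$. In both cases at least $n$ seats remain. We claim that $c_u(\mu)$ is at least the $L$th lowest score proposed to $u$ in this run, taken to be $1$ if there are fewer than $L$ proposals.

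For $\mu_S$ the two are equal. If the claim fails for $\mu=\mu_U$, then $u$ is full in $\mu$ but receives at most $L-1$ proposals with score at most $c_u(\mu)$. So $u$ rejects none of its $\mu$-partners. Nor does any other university $v$. Indeed, at the first such rejection, $v$ would hold a better applicant from outside $\mu(v)$. She has not been rejected by her own $\mu$-partner, so she and $v$ would block $\mu$. Thus every student ends at least as well off as in $\mu$. By stability, a university with an empty seat in $\mu$ then receives only its $\mu$-partners. So no university has more students than in $\mu$, and $u$ has fewer. But every student matched in $\mu$ is still matched, a contradiction.

Generate the run as follows. All first-choice proposals are made at time zero. Each university has an independent Poisson clock of rate one, and each ring carries an independent score from $G'$. The \emph{active} student is the first one who is not held and has not exhausted her list. When a university she has not yet tried rings, she proposes to it with the score of that ring. This produces lists and scores with the correct law. Unused applications are drawn at the end.

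A university with an empty seat has rejected nobody, so it has received a proposal at each of its rings during the run. Hence the run has ended once every clock has rung $L$ times. For $t=(1+\epsilon)\ln n$, it ends by time $t$ except with probability $mV(t)=n^{-\epsilon+o(1)}$.

Let $\bar c$ be the $L$th lowest among the first-choice scores at $u$ and the scores of its rings up to time $t$, again $1$ if there are fewer than $L$. If the run ends by time $t$, the claim gives $c_u(\mu)\ge\bar c$. The number of first-choice applicants is within $O(1/n)$ of $\Poi(\rho)$ in total variation. So $\E G'(\bar c)=\pi(t)+O(1/n)$, and by~\eqref{eq:limits},
\[
\E G'(c_u(\mu))\ge\pi(t)-O(1/n)-n^{-\epsilon+o(1)}=(\kappa-o(1))/t .
\]
Average over $u$, and let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:students}
If $k\le0$ and $\epsilon>0$, then $(K-1)P_2(\mu_U)\le(1+\epsilon)\ln n$ with probability at least $1-n^{-\epsilon}$.
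\end{lemma}

\begin{proof}
Run university-proposing deferred acceptance with cutoffs that start at zero. Repeatedly take the first university with an empty seat and a cutoff below $1$. Raise its cutoff continuously until it reaches $1$ or the score of its next applicant, who then gets an offer. A university that ends full keeps the recipient of its last offer, so the final cutoffs are those of $\mu_U$.

Let $\Pi$ be the probability that a fresh student would miss all the current cutoffs. It decreases continuously from $1$. Suppose its final value is below $n^{-1-\epsilon}$, and consider the first moment when $\Pi=n^{-1-\epsilon}$. The run has not ended, so fewer than $mL\le n$ seats are held, and some student $s$ has had no offer. Until that moment, the run agrees with the run in the market without $s$, which is independent of her applications. For each $s$ this event therefore has probability at most $n^{-1-\epsilon}$.

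By a union bound, the final $\Pi$ is at least $n^{-1-\epsilon}$ with probability at least $1-n^{-\epsilon}$. By~\eqref{eq:NA}, it is at most $z^\circ_{K+1}\le e^{-(K-1)P_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
By Lemmas~\ref{lem:good} and~\ref{lem:shape}, it remains to show that $a\sim T$ in probability for the matchings with claimed rate $\kappa/T$, and $b\sim T$ for those with claimed rate $T/K$. Passing to subsequences, assume that $T/\ln n$ converges. If the limit is below $1$, Lemma~\ref{lem:shape} gives both claims. So assume $T\sim\ln n$.

Let $k\ge0$, and let $\mu$ be as in Lemma~\ref{lem:seats}. The nonnegative variable $P_2\ln n/\kappa$ has mean at least $1-o(1)$. By Lemma~\ref{lem:shape} it is at most $1+o(1)$, except on an event of probability at most $1/n$ where it is $O(\ln n)$. So it tends to $1$ in probability, which says that $a\sim T$.

Let $k\le0$. Lemma~\ref{lem:shape} gives $b\ge(1-o(1))\ln n$ for all good records, and Lemma~\ref{lem:students} gives the matching upper bound for $\mu_U$.

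What remains is the upper bound on $b$ for $\mu_S$ when $k<0$. Fix a student $s$, and let $c^-$, $P_1^-$, $P_2^-$ refer to the university-optimal matching of the market without $s$. That market still has no surplus of seats. By Lemmas~\ref{lem:shape} and~\ref{lem:students}, in probability,
\[
1-P_1^-\to\kappa/L,\qquad KP_2^-\le(1+o(1))\ln n .
\]

If $\mu_S(s)=u$, then her score at $u$ is at most $c_u^-$. To see this, delete her other applications. The matching remains stable, so she is also matched by the university-proposing run and gets an offer from $u$. Until that offer, the run agrees with the one without $s$, in which cutoffs only rise.

Fix $t\in(0,1)$ and put $i=\lfloor tK/\ln n\rfloor$. Given $c^-$, the probability that $s$ misses her first cutoff but meets a specified later one is at most $(1-P_1^-)P_2^-\,m/(m-1)$. So she misses her first $i+1$ cutoffs with probability at least
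\[
(1-P_1^-)\Big(1-\frac m{m-1}\,iP_2^-\Big).
\]
It follows that $\E Y_{i+2}(\mu_S)/n\ge\frac\kappa L(1-t)-o(1)$. Put $X=b(\mu_S)/\ln n$. The profile of $\mu_S$ has rate $P_2$, so
\[
\E e^{-tX}\ge1-t-o(1).
\]
We already know that $X\ge1-o(1)$ with probability $1-o(1)$. If $\Pr[X\ge1+\epsilon]\ge\epsilon$ along a subsequence, we would get
\[
1-t\le(1-\epsilon)e^{-t}+\epsilon e^{-(1+\epsilon)t}=1-(1+\epsilon^2)t+O(t^2).
\]
This is false for small $t$. Hence $X\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Put $p=T/K$, so that $p\to0$ and $pK\to\infty$. For fixed $A>0$, Theorem~\ref{thm:balanced} and bounded convergence give
\[
\frac pn\sum_{i\le A/p}\E Y_i\to\frac\kappa L(1-e^{-A}).
\]
Good records have $P_2\ge(1-o(1))p$ by Lemma~\ref{lem:shape}. For them, Lemma~\ref{lem:good}(c) gives
\[
\frac pn\sum_{i>A/p}Y_i\le Ce^{-A/2}+O\Big(\frac{T\ln^2n}n\Big).
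\]
Other records contribute at most $p(K+1)/n=o(1)$ to the expectation. Let $n\to\infty$ and then $A\to\infty$. The expected average rank, multiplied by $p$, tends to $\kappa/L$.
\end{proof}

\end{document}
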